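# The worst gradient for random search directions from the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The black box solver *VSBBO* of Kimiaei & Neumaier draws its random search directions uniformly from a cube in $\mathbb R^n$. This paper asks which gradients such a direction is most likely to miss, where a miss means a cosine of absolute value at most $t/\sqrt n$. For each fixed $0<t\le1$, we prove that the worst miss probability tends to
$$M(t)=\max\Big\{\sqrt{2/3}\,t-t^2/6,\ 2\Phi(t)-1\Big\}$$
as $n\to\infty$, and is below this limit for all sufficiently large $n$. Here $\Phi$ is the standard normal distribution function. The asymptotically worst gradients jump at $t_0\approx0.1239$ from two equal components to many small ones. In particular, the high-dimensional constant for success probability $1/2$, previously estimated as $16/7$, is $\Phi^{-1}(3/4)^{-2}=2.1981\ldots$

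The main step is a sharp inequality valid in all dimensions: for $0<t\le1$, a central slab of half-width $t/\sqrt3$ contains at most the fraction $M(t)$ of $[-1,1]^n$. Ball's cube slicing theorem is the limiting case $t\to0$.

**Keywords:** Derivative-free optimization, random directions, cube slicing, extremal slabs, small ball probability.

**MSC Classification:** 90C56, 60E15, 52A40

## 1 Introduction

A method that minimizes a smooth function by polling along random directions makes progress when a direction is not too close to orthogonal to the unknown gradient. For directions uniform on the sphere, as in Gratton et al. [5], all gradients are equally hard to detect.

The solver *VSBBO* of Kimiaei & Neumaier [7] instead normalizes a vector $u$ that is uniform in $[-1,1]^n$. This distribution is not rotation invariant. If the unit vector $q$ is the direction of the scaled gradient, the **miss probability**
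$$P_q(t):=\Pr\big(\sqrt n\,|q^Tu|\le t\,|u|\big)$$
depends on $q$. Here $|\cdot|$ is the Euclidean norm. We write $P^{(n)}(t)$ for the maximum over all unit vectors $q\in\mathbb R^n$.

The analysis in [7] needs only one consequence of this distribution, due to Pinelis [10]. Let $c_0(n)$ be the smallest constant such that
$$\Pr\big(|u|^2\le c_0(n)\,n\,(q^Tu)^2\big)\ge\tfrac12\quad\text{for all unit vectors } q\in\mathbb R^n. \tag{1}$$
Then $0.73<\sup_n c_0(n)<50$. Simulations in [7] suggest a value near $16/7$. However, they use random gradients, whereas (1) concerns the worst one.

This leads to our question: **Which gradient is the worst for the cube, and does it make the cube worse than the sphere?** We answer it in high dimensions for every $0<t\le1$.

### 1.1 Known and new bounds

For large $n$, the length $|u|$ is close to $\sqrt{n/3}$. Hence $P_q(t)$ is close to the relative volume of a slab in the cube,
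$$F_q(\tau):=\Pr(|q^Tu|\le\tau),\qquad \tau=t/\sqrt3 .$$

Ball's theorem [1], recently given a short proof by Tang & Tkocz [12], is equivalent to $F_q(\tau)\le\sqrt2\,\tau$. This is sharp only as $\tau\to0$, and it yields $\limsup c_0(n)\le8/3$. Chasapis, Nayar & Tkocz [4] proved a stability version of it.

The sharp dimension-free results for positive width that we know of bound $F_q$ from below; see Barthe & Koldobsky [2] and He, Tkocz & Wyczesany [6]. König & Koldobsky [8] treat slabs in low dimensions. Closest to our result is Chasapis, König & Tkocz [3]. They show that each negative moment $\mathbf E|q^Tu|^{-s}$, $0<s<1$, is largest either for two equal weights or in the Gaussian limit. These moments average $F_q$ over all widths, so they do not determine the maximum at a given width.

The same two candidates give the slab volumes
$$B(\tau):=\sqrt2\,\tau-\tau^2/2,\qquad G(\tau):=2\Phi(\sqrt3\,\tau)-1 .$$
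Theorem 3.1 states that, in every dimension,
$$F_q(\tau)\le M(t)=\max\{B(\tau),G(\tau)\}\qquad(0<t\le1).$$
On this range $(B-G)/t$ is convex, positive near $0$, and negative at $t=1$. Thus there is exactly one crossing, at $t_0\approx0.1239$, where $M(t_0)\approx0.0986$. Theorem 4.3 transfers the bound to normalized directions; see Table 1.

| threshold | worst gradients | $\lim P^{(n)}(t)$ | cube versus sphere |
|---|---|---|---|
| $0<t<t_0$ | $(1,1,0,\dots,0)/\sqrt2$ | $\sqrt{2/3}\,t-t^2/6$ | worse, by a factor below $1.024$ |
| $t_0<t\le1$ | all components tend to $0$ | $2\Phi(t)-1$ | equal |

Table 1: The worst case as $n\to\infty$, up to signs and permutations (present paper)

Two restrictions remain. First, the dimension beyond which $P^{(n)}(t)<M(t)$ is not made explicit. So we do not prove that $2.1981\ldots$ works in (1) for every $n$; for all $n$ we obtain $6.6$. Second, the slab bound does not extend to all widths. For $t=1.5$, a planar unit vector with $q_1+q_2=2/\sqrt3$ has $F_q(\tau)=7/8>\max\{B(\tau),G(\tau)\}$.

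### 1.2 Notation and plan

By symmetry we may take $q$ to be **ordered**, that is, $q_1\ge q_2\ge\dots\ge0$, with $q_j=0$ for $j>n$. We put
$$\beta(q):=(q_1-q_2)^2+\sum_{j\ge3}q_j^2,\qquad \operatorname{sinc}z:=\frac{\sin z}{z},\qquad x_+:=\max(x,0).$$

Section 2 treats the width of the slab as one more coefficient and gives estimates in terms of the two largest coefficients. Section 3 combines them, Section 4 deals with the normalization, and Section 5 returns to *VSBBO*. Appendix A lists the nine numerical comparisons used.

## 2 Estimates for slabs and sections

### 2.1 The width as a coefficient

Let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit sphere of $\mathbb R^3$. For a nonzero vector $\alpha$, define
$$V(\alpha):=\mathbf E\Big|\sum\alpha_j\xi_j\Big|^{-1}.$$
Each coordinate of $\xi_j$ is uniform in $[-1,1]$, and $\mathbf E|\tau\xi_0+x|^{-1}=\min(1/\tau,1/|x|)$. With $X:=\sum q_j\xi_j$, this gives the formula of König & Koldobsky [8], valid for every $q\ne0$:
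$$F_q(\tau)=\mathbf E\min(1,\tau/|X|)=\tau V(\tau,q). \tag{2}$$

Now let $\alpha$ be a unit vector, let $a\in(0,1)$ be any of its entries, and let $q$ consist of the other entries, rescaled to length one. By homogeneity,
$$V(\alpha)=\frac{F_q(\tau_a)}{a}\le\frac1a,\qquad \tau_a:=\frac a{\sqrt{1-a^2}}. \tag{3}$$
The Gaussian counterpart of (3) is $V^*(a):=G(\tau_a)/a$. The derivative
$$\frac{d}{da}G(\tau_a)=\sqrt{6/\pi}\,\big((1+\tau_a^2)e^{-\tau_a^2}\big)^{3/2} \tag{4}$$
decreases in $a$ and is below $1.3$ for $a\ge\frac12$. Hence $V^*$ is decreasing, and
$$V^*(a)\ge V^*(\tfrac12)=4\Phi(1)-2>1.3653\qquad(0<a\le\tfrac12). \tag{5}$$

We also use the inequalities of Latała & Oleszkiewicz [9]. If $S$ is a weighted sum of independent uniform variables on $[-1,1]$, and $Z$ is centered Gaussian with the same variance, then $\mathbf E|S|\ge\mathbf E|Z|$ and $\mathbf E|S|^k\le\mathbf E|Z|^k$ for $k\ge2$. The length $r$ of the corresponding sum of the $\xi_j$ satisfies $\mathbf Er^k=(k+1)\mathbf E|S|^k$. With $\sigma^2=\mathbf Er^2$ and $\lambda:=\sqrt{8/(3\pi)}=0.92131\ldots$, we get
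$$\mathbf Er\ge\lambda\sigma,\qquad \mathbf Er^4\le\tfrac53\sigma^4,\qquad \mathbf Er^6\le\tfrac{35}9\sigma^6. \tag{6}$$

### 2.2 Small coefficients

As in [1], small coefficients are handled by Fourier inversion. Here the integrand has an oscillating weight, so we keep track of the fourth-order term and its sign.

**2.1 Proposition.** *Let $q$ be a unit vector with $v:=\max q_j^2\le0.3$, and let $\tau\ge\sqrt v$.*

*(i) If $\tau\le2/3$ then $F_q(\tau)\le G(\tau)-0.001\,\tau v^2$.*

*(ii) If $2/3\le\tau\le1.08$ then $F_q(\tau)\le1.365\,\tau/\sqrt{1+\tau^2}$.*

*Proof.* Put
$$\omega(x):=\operatorname{sinc}\tau x,\qquad \chi(x):=\prod_j\operatorname{sinc}q_jx,\qquad \gamma(x):=e^{-x^2/6}.$$
Let $x_1:=\pi/\sqrt v\ge\pi/\tau$ and $h:=\gamma-\chi\mathbf 1_{[0,x_1]}$. Fourier inversion gives
$$\frac{\pi}{2\tau}\big(G(\tau)-F_q(\tau)\big)=\int_0^\infty\omega h-\int_{x_1}^\infty\omega\chi. \tag{7}$$

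We first bound the last integral. With $\theta:=0.2173$, we have $|\operatorname{sinc}z|\le\Theta(z):=\min(\theta,1/z)$ for $z\ge\pi$. We claim that
$$|\operatorname{sinc}sz|\le\Theta(z)^{s^2}\qquad(z\ge\pi,\ 0\le s\le1).$$
If $sz\le\pi$, this follows from $\operatorname{sinc}sz\le e^{-s^2z^2/6}$ and $e^{-z^2/6}\le\Theta(z)$. If $sz>\pi$, it follows because $z^{-2}\log(1/\Theta(z))$ decreases on $[\pi,\infty)$.

Put $z=\sqrt v\,x$ and $N=1/v\ge10/3$. Apply the claim to all factors of $\chi$ except one with the largest coefficient, and use $|\omega|\le\Theta(z)$. This gives $|\omega\chi|\le|\operatorname{sinc}z|\,\Theta(z)^N$ for $x\ge x_1$. Since $\int_\pi^{2\pi}|\operatorname{sinc}z|\,dz<0.434$,
$$\int_{x_1}^\infty|\omega\chi|\le v^2\Big(0.434\,N^{5/2}\theta^N+N^{3/2}(2\pi)^{-N}\Big)\le0.068\,v^2. \tag{8}$$
Indeed, the bracket decreases for $N\ge10/3$, and its value at $10/3$ is below $0.0677$.

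Next we bound $h$. Let $\kappa:=\sum q_j^4\in[v^2,v]$ and $m(x):=\kappa x^4/180$. For $x\le x_1$, the numbers $y_{jk}:=(q_jx/(k\pi))^2$, $k\ge1$, lie in $[0,1]$. The product formula for the sine gives
$$\chi/\gamma=\prod_{j,k}(1-y_{jk})e^{y_{jk}},\qquad \sum_{j,k}y_{jk}^2=2m.$$
As $1-y^2\le(1-y)e^y\le e^{-y^2/2}$ on $[0,1]$, we get $(1-2m)_+\le\chi/\gamma\le e^{-m}$. For $x>x_1$ we have $2m\ge\pi^4/90>1$. Therefore
$$0\le h\le\gamma\min(1,2m)\ \text{ on }[0,\infty),\qquad h\ge\gamma\,(m-m^2/2)\ \text{ on }[0,x_1]. \tag{9}$$

(i) We have $0\le\omega\le e^{-\tau^2x^2/6}$ on $[0,\pi/\tau]$, and $|\omega|\le\theta$ beyond. Since (9) implies $|h-\gamma m|\le\gamma m$,
$$\int_0^\infty\omega h\ge\int_0^\infty\omega\gamma m-\frac12\int_0^\infty e^{-\tau^2x^2/6}\gamma m^2-\theta\int_{3\pi/2}^\infty\gamma m .$$
The first term on the right equals $\kappa A(\tau)$, where
$$A(\tau):=0.15\sqrt{3\pi/2}\,(1-\tau^2)e^{-3\tau^2/2}\ge A(2/3)>0.0928 .$$
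The second equals $\frac78\kappa^2A(0)(1+\tau^2)^{-9/2}$. This is at most $\frac78\kappa^2A(\tau)$, because $\log(1+y)\ge0.8y$ and $\log(1-y)\ge-1.4y$ on $[0,4/9]$. With $w=\sqrt3\,\pi/2$, the third equals
$$\frac{9\sqrt3\,\theta\kappa}{180}\Big((w^3+3w)e^{-w^2/2}+3\sqrt{2\pi}\,\Phi(-w)\Big)<0.0137\,\kappa .$$
Hence $\int\omega h\ge\kappa(0.0791-0.0812\kappa)$. This expression increases on $[0,0.3]$, and its value at $\kappa=v^2\le0.09$ is at least $0.071v^2$. Now (7) and (8) give (i).

(ii) By (9), $\int\omega h\ge-\theta\int_{\pi/\tau}^\infty\gamma$. Thus (7) and (8) give
$$F_q(\tau)-G(\tau)\le\operatorname{err}(\tau):=\tau\Big(0.0039+0.601\,\Phi\Big(-\frac{\pi}{\sqrt3\,\tau}\Big)\Big).$$
It suffices to show that this is at most
$$\operatorname{gap}(\tau):=1.365\,\tau/\sqrt{1+\tau^2}-G(\tau).$$
Both functions increase on $[2/3,1.08]$, the second by (4). Table 2 divides this range into five intervals. On each of them, gap at the left end exceeds err at the right end. □

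### 2.3 Two large coefficients

Let $\alpha\ge0$ be a unit vector whose two largest entries are $a\ge b>0$. Put
$$\ell:=a+b,\qquad d:=a-b,\qquad \nu:=\sqrt{a^2+b^2},\qquad \sigma:=\sqrt{1-\nu^2}.$$
Then $4ab=2(\nu^2-d^2)$ and $\ell^2=2\nu^2-d^2$. We assume $\sigma>0$. As in [4], we separate the two largest summands from the others.

Let $r$ be the length of the sum of the other terms $\alpha_j\xi_j$. By rotation invariance and (2), $V(\alpha)=\mathbf E\,[F_{(a,b)}(r)/r]$. Integrating the trapezoidal density of $au_1+bu_2$ gives
$$4ab\,V(\alpha)=4b-\mathbf E\frac{(r-d)_+^2}{r}+\mathbf E\frac{(r-\ell)_+^2}{r}.$$
The function $(r-d)_+^2/r$ is convex and nondecreasing. Hence, whenever $0<\bar r\le\mathbf Er$,
$$4ab\,V(\alpha)\le4b-\frac{(\bar r-d)_+^2}{\bar r}+\mathbf E\frac{(r-\ell)_+^2}{r}. \tag{10}$$
If $d\le\bar r$, the first two terms on the right add up to $2\ell-\bar r-d^2/\bar r$.

**2.2 Proposition.** *If $a\le0.733$, $b^2\ge0.3(1-a^2)$ and $\sigma\ge0.2$, then $V(\alpha)\le1.365$.*

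*Proof.* Put $y:=\sigma^2$. The hypotheses give $b>0.372$ and $b^2\ge3y/7$. Therefore
$$y\le\tfrac7{13}<0.54,\qquad d<0.361,\qquad d\le\sqrt{1-10y/7}-\sqrt{3y/7}. \tag{11}$$
We have $d\le\lambda\sigma$. For $\sigma\ge0.4$ this follows from (11). For $\sigma\le0.4$ we have $b>0.55$, so $d<0.183<0.2\lambda$.

We use (10) with $\bar r=\lambda\sigma$. The maximum of $(s-1)^2/s^7$ on $s\ge1$ is attained at $7/5$ and is below $0.0152$. By (6), the last term of (10) is therefore at most $0.06\,y^3/\ell^5$. Moreover, $2\ell\le\sqrt8\,\nu-d^2/(\sqrt2\,\nu)$. Hence
$$4ab\,(1.365-V(\alpha))\ge D(y)-\Big(2.73-\frac1{\sqrt2\,\nu}-\frac1{\lambda\sigma}\Big)d^2-\frac{0.06\,y^3}{\ell^5},$$
where
$$D(y):=2.73(1-y)-\sqrt{8(1-y)}+\lambda\sqrt y .$$
Since $\nu^2+\sigma^2=1$, Hölder's inequality gives
$$\frac1{\sqrt2\,\nu}+\frac1{\lambda\sigma}\ge\big(2^{-1/3}+\lambda^{-2/3}\big)^{3/2}>2.515 .$$
So it suffices to show that
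$$D(y)\ge0.215\,d^2+\frac{0.06\,y^3}{(2-2y-d^2)^{5/2}}. \tag{12}$$

The derivative $D'$ is convex and $D'(0.54)<0$. Thus $D$ first increases and then decreases on $(0,0.54]$, and its minimum over any subinterval is attained at an end point. The right side of (12) increases in $y$ and $d$, and the last bound in (11) decreases in $y$. The four rows of Table 3 therefore prove (12) on $[0.04,0.54]$. □

The remaining case contains the extremal vector, so the estimate must be exact there.

**2.3 Proposition.** *Let $a\le0.733$ and $\sigma\le0.2$. Let $\alpha_0>0$ be an entry other than the two largest, and put $\zeta^2:=\sigma^2-\alpha_0^2$. Then*
$$V(\alpha)\le B(\tau_{\alpha_0})/\alpha_0-0.04\,(d^2+\zeta^2).$$

*Proof.* We have $b>0.65$, so $d<0.2$, $\ell>1.3$ and $1<4ab\le2$. Use (10) with $\bar r=\mathbf Er\le0.2$.

The first two terms on the right of (10) equal $2\ell-\bar r-d^2/\bar r$ if $d\le\bar r$, and $2\ell-2d$ otherwise. In both cases they are at most $\sqrt8\,\nu-\bar r-5d^2$. With
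$$K:=\frac{\sqrt2}{\nu}-\frac{\bar r}{2\nu^2}<1.5,$$
this bound equals $4abK-(5-2K)d^2\le4ab(K-d^2)$.

Let $r'$ be the length of the sum that remains when the term with $\alpha_0$ is also removed. Then $\mathbf Er'^2=\zeta^2\le0.04$ and $(r-\ell)_+\le(r'-1)_+\le r'^2/4$. By (6), the last term of (10) is at most $\mathbf Er'^4/16\le0.005\zeta^2$. Hence
$$V(\alpha)\le K-d^2+0.005\,\zeta^2. \tag{13}$$

It remains to bound $\bar r$ from below. Direct integration gives, for $x,s>0$,
$$\mathbf E|x\xi_0+s\xi_1|-x=\frac1{3x}\Big(s^2-\frac{(s-x)_+^3}{s}\Big)\ge\frac1{3x}\Big(s^2-0.035\,\frac{s^4}{x^2}\Big),$$
where we used $\max_{z\ge1}(z-1)^3/z^5=0.03456$. By the triangle inequality, the left side is nonincreasing in $x$. Since $\alpha_0\le0.2$, we may take $x=0.2$ and $s=r'$. With (6) we obtain
$$\bar r-\alpha_0\ge\tfrac53\big(1-\tfrac53\cdot0.035\big)\zeta^2\ge1.56\,\zeta^2 .$$
Put $\nu_0^2:=1-\alpha_0^2=\nu^2+\zeta^2$. Then $1/\nu-1/\nu_0\le\zeta^2/(2\nu^3)$ and $\sqrt2/\nu<1.45$, so
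$$K\le\frac{\sqrt2}{\nu_0}-\frac{\alpha_0}{2\nu_0^2}-\frac{\zeta^2}{2\nu^2}\Big(1.56-\frac{\sqrt2}{\nu}\Big)\le\frac{B(\tau_{\alpha_0})}{\alpha_0}-0.05\,\zeta^2 .$$
Together with (13), this proves the claim. □

## 3 The largest slab

**3.1 Theorem.** *Let $0<t\le1$ and $\tau=t/\sqrt3$. There is a constant $k_t>0$ such that, in every dimension, every ordered unit vector $q$ satisfies*
$$F_q(\tau)\le M(t)-k_t\min\{q_1^4,\beta(q)\}. \tag{14}$$
*The supremum of $F_q(\tau)$ over all dimensions and all unit vectors is $M(t)$.*

*Proof.* Let $\alpha:=(\tau,q)/\sqrt{1+\tau^2}$. Its first entry satisfies $\alpha_0\le\frac12$, and $F_q(\tau)=\alpha_0V(\alpha)$. Define $a,b,\sigma$ as in Subsection 2.3.

Whenever $V(\alpha)\le1.365$, inequality (5) gives $F_q(\tau)\le G(\tau)-0.0003\,\alpha_0$, which suffices for (14). We distinguish four cases.

CASE 1: $a>0.733$. Then $V(\alpha)\le1/a<1.365$ by (3).

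CASE 2: $a\le0.733$ and $b^2\le0.3(1-a^2)$. Apply (3) to the largest entry $a$. The remaining entries, rescaled, satisfy the hypotheses of Proposition 2.1 with $v=b^2/(1-a^2)$ and width $\tau_a<1.08$. If $\tau_a\ge2/3$, part (ii) gives $V(\alpha)\le1.365$. Otherwise, part (i) and $a\ge\alpha_0$ give
$$V(\alpha)\le V^*(a)-0.001\,v^2\le V^*(\alpha_0)-0.001\,b^4 .$$
Since $b\ge\min(\tau,q_1)/\sqrt{1+\tau^2}\ge\alpha_0q_1$, we get $F_q(\tau)\le G(\tau)-0.001\,\alpha_0^5q_1^4$.

CASE 3: $a\le0.733$, $b^2\ge0.3(1-a^2)$ and $\sigma\ge0.2$. Then $V(\alpha)\le1.365$ by Proposition 2.2.

CASE 4: $a\le0.733$ and $\sigma\le0.2$. Then $b>0.65>\alpha_0$, so the two largest entries come from $q_1$ and $q_2$. Proposition 2.3 gives
$$F_q(\tau)\le B(\tau)-0.04\,\alpha_0\,\beta(q)/(1+\tau^2).$$

This proves (14). The value $B(\tau)$ is attained at $q=(1,1)/\sqrt2$. By the central limit theorem, $G(\tau)$ is approached by $q=(1,\dots,1)/\sqrt n$. □

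Dividing by $\tau$ and letting $\tau\to0$ recovers Ball's inequality $V(q)\le\sqrt2$. The theorem also gives a sharp small ball estimate for arbitrary bounded densities.

**3.2 Corollary.** *Let $X_1,\dots,X_n$ be independent, with densities bounded by $\frac12$. For every unit vector $q$, every $x\in\mathbb R$ and $0<t\le1$,*
$$\Pr\Big(\Big|\sum q_jX_j-x\Big|\le t/\sqrt3\Big)\le M(t).$$

*Proof.* Rogozin [11] proved that, for given bounds on the densities of independent summands, the maximal density of their sum is largest for uniform summands attaining these bounds. Apply this to $\tau u_0+\sum q_jX_j$, with $u_0$ independent and uniform in $[-1,1]$. Its density at $x$ is the stated probability divided by $2\tau$. In the centered uniform case, the maximal density is $F_q(\tau)/(2\tau)$. □

## 4 Normalized directions

Throughout this section, $0<t\le1$ is fixed and $\tau=t/\sqrt3$. With $S:=q^Tu$ and $\rho:=\sqrt{3/n}\,|u|$, we have $P_q(t)=\Pr(|S|\le\tau\rho)$.

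### 4.1 An explicit error bound

**4.1 Proposition.** *Every unit vector $q\in\mathbb R^n$ satisfies $P_q(t)\le F_q(\tau)+\sqrt{F_q(\tau)/n}$.*

*Proof.* Write $u_j=\xi_0^T\xi_j$. Then $S=\xi_0^TX$ and $\rho^2=1+\xi_0^TH\xi_0$, where
$$H:=\frac3n\sum_{j=1}^n\xi_j\xi_j^T-I .$$
This $3\times3$ matrix has trace zero, and $\mathbf E\|H\|_F^2=6/n$. Its largest eigenvalue $\mu\ge0$ thus satisfies $\mathbf E\mu^2\le\frac23\cdot\frac6n=\frac4n$.

Put $Y:=\min(1,\tau/|X|)$. Integrating over $\xi_0$ first gives
$$P_q(t)\le\mathbf E\,Y\sqrt{1+\mu}\le\mathbf EY+\tfrac12\sqrt{\mathbf EY^2\,\mathbf E\mu^2}.$$
Finally, $\mathbf EY^2\le\mathbf EY=F_q(\tau)$ by (2). □

### 4.2 The sign of the error

Near the two extremal configurations, normalization reduces the miss probability.

**4.2 Proposition.** *Consider ordered unit vectors $q\in\mathbb R^n$ along a sequence of dimensions $n\to\infty$. If $q_1\to0$, or if $\beta(q)=O(n^{-1/2})$, then eventually $P_q(t)<F_q(\tau)$.*

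*Proof.* Put $w_j:=u_j^2-\frac13$, $W:=\sum w_j$ and $\varepsilon:=3\tau/(2n)$. Then $\tau\rho\le\tau(1+\rho^2)/2=\tau+\varepsilon W$. By symmetry, it suffices to show that eventually
$$J_n:=\Pr(S-\varepsilon W\le\tau)-\Pr(S\le\tau)<0 .$$

CASE 1: $q_1\to0$. Let $\psi(z,\eta):=\mathbf E\cos(zu_1)e^{i\eta w_1}$ be the characteristic function of $(u_1,w_1)$. Fourier inversion gives
$$J_n=\frac1\pi\int_0^\infty\operatorname{Im}\Big[e^{i\tau x}\Big(\prod_j\psi(q_jx,\varepsilon x)-\prod_j\psi(q_jx,0)\Big)\Big]\frac{dx}x .$$
Since $\mathbf Ew_1=0$ and $\mathbf Ew_1u_1^2=\mathbf Ew_1^2=4/45$, we have $|\psi(z,\eta)-\psi(z,0)|\le|\eta|z^2+\eta^2$ everywhere. Near the origin,
$$\psi(z,\eta)-\psi(z,0)=-\tfrac2{45}(i\eta z^2+\eta^2)+o(|\eta|z^2+\eta^2).$$
Expand the difference of the products by changing one factor at a time. For fixed $x$, the product of the other $n-1$ factors tends to $\gamma(x)=e^{-x^2/6}$, uniformly in the changed index. Hence $n$ times the difference tends to
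$$-\gamma(x)\Big(\frac{i\tau x^3}{15}+\frac{\tau^2x^2}{10}\Big).$$

To pass to the limit under the integral, we note that $|\psi(z,\eta)|\le(1+kz^2)^{-1/4}$ for some absolute $k>0$. This follows from three facts, with $R^2=z^2+\eta^2$:

- Near the origin, $1-|\psi|$ is at least a constant times $R^2$, since the covariance is nonsingular.
- For $R>0$ we have $|\psi|<1$, since $zu_1+\eta w_1$ has no atoms.
- As $R\to\infty$, $|\psi|=O(R^{-1/2})$ by van der Corput's lemma.

Once $q_1^2\le1/9$, concavity of the logarithm bounds each product of $n-1$ factors by $(1+kx^2/9)^{-2}$. So $n$ times the integrand is dominated by the integrable function $(x+x^2)(1+kx^2/9)^{-2}$. Therefore
$$nJ_n\to-\frac1\pi\int_0^\infty\gamma(x)\Big(\frac{\tau x^2}{15}\cos\tau x+\frac{\tau^2x}{10}\sin\tau x\Big)dx=-\frac{\tau(2-3\tau^2)}{20}\,G'(\tau)<0 .$$

CASE 2: $\beta(q)=O(n^{-1/2})$. Then $q_1,q_2\to1/\sqrt2$. Define
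$$T(z,\varepsilon):=\Pr\big(q_1u_1+q_2u_2-\varepsilon(w_1+w_2)\le z\big).$$
The line $u_1+u_2=\sqrt2\,\tau$ crosses the boundary of the square transversally, away from the corners. Hence $T$ is smooth in $(z,\varepsilon,q_1,q_2)$ near $(\tau,0,1/\sqrt2,1/\sqrt2)$.

At this point, with $m:=\tau/\sqrt2\in(0,\frac12)$, the derivative $\partial T/\partial\varepsilon$ is a positive multiple of
$$\mathbf E(w_1+w_2\mid u_1+u_2=2m)=2m^2+\tfrac23(1-m)^2-\tfrac23=\tfrac43m(2m-1)<0 .$$
So there are $k,z_0>0$ such that, for large $n$ and $|z-\tau|\le z_0$,
$$T(z,\varepsilon)\le T(z,0)-k\varepsilon,\qquad T(z,0)=Q(z):=1-\frac{(q_1+q_2-z)^2}{8q_1q_2}.$$

Put $Z_0:=-\sum_{j\ge3}q_ju_j$ and $Z:=Z_0+\varepsilon\sum_{j\ge3}w_j$. Then
$$J_n=\mathbf E\,T(\tau+Z,\varepsilon)-\mathbf E\,T(\tau+Z_0,0).$$
Both $Z$ and $Z_0$ are centered and bounded by $\sqrt n+1$. As $\sum_{j\ge3}(q_j+\varepsilon)^2=O(n^{-1/2})$, Hoeffding's inequality shows that they leave $[-z_0,z_0]$ with probability exponentially small in $\sqrt n$. Also $\mathbf EZ^2\ge\mathbf EZ_0^2$, because $\mathbf Eu_jw_j=0$. Since $Q$ is a concave quadratic,
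$$J_n\le\mathbf EQ(\tau+Z)-\mathbf EQ(\tau+Z_0)-k\varepsilon+o(1/n)\le-k\varepsilon+o(1/n),$$
which is eventually negative. □

### 4.3 The worst gradient

**4.3 Theorem.** *Fix $0<t\le1$.*

*(i) $P^{(n)}(t)\le M(t)+\sqrt{M(t)/n}$ for all $n$, and $P^{(n)}(t)\to M(t)$ as $n\to\infty$.*

*(ii) There is an $n_0(t)$ such that $P^{(n)}(t)<M(t)$ for all $n\ge n_0(t)$.*

*(iii) Let $q\in\mathbb R^n$ be ordered unit vectors with $n\to\infty$. If $t<t_0$, then $P_q(t)\to M(t)$ iff $\beta(q)\to0$. If $t>t_0$, then $P_q(t)\to M(t)$ iff $q_1\to0$.*

*Proof.* The bound in (i) follows from Theorem 3.1 and Proposition 4.1. Since $\rho\to1$ in probability, $P_q(t)\to B(\tau)$ whenever $\beta(q)\to0$. By the central limit theorem, $P_q(t)\to G(\tau)$ whenever $q_1\to0$. This proves the limit in (i) and the sufficiency in (iii).

Theorem 3.1 and Proposition 4.1 also give
$$k_t\min\{q_1^4,\beta(q)\}\le M(t)-P_q(t)+n^{-1/2}. \tag{15}$$
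If $P_q(t)\to M(t)$, every subsequence therefore has a further subsequence with $q_1\to0$ or $\beta(q)\to0$. For $t\ne t_0$, only one of these yields the limit $M(t)$. This completes (iii).

If (ii) fails, then $P_q(t)\ge M(t)$ along a sequence with $n\to\infty$. By (15), a subsequence satisfies one of the hypotheses of Proposition 4.2. Along it we eventually have $P_q(t)<F_q(\tau)\le M(t)$, a contradiction. □

## 5 Consequences for *VSBBO*

### 5.1 The constant in the angle inequality

Put $t_*:=\Phi^{-1}(3/4)=0.6744\ldots$ and $c_*:=t_*^{-2}=2.1981\ldots$

**5.1 Corollary.** *We have $c_0(n)\to c_*$, and $c_0(n)\le c_*$ for all sufficiently large $n$. Moreover, $c_0(n)\le16/7$ for $n\ge7200$, and $c_0(n)\le3c_*<6.6$ for all $n$.*

*Proof.* We have $M(t_*)=\frac12$, and $M(t)>\frac12$ for $t_*<t\le1$. So the first two claims follow from Theorem 4.3(i) and (ii). The third follows from part (i) and $M(\sqrt7/4)<0.4917$. The last follows from $|u|^2\le n$ and Theorem 3.1. □

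Thus $16/7$ is valid in high dimensions but is not optimal there. The optimal constant over all dimensions lies between $2.198$ and $6.6$.

### 5.2 The gradient bound after unsuccessful polling

We use the norms of [7], namely $\|p\|^2=\sum p_i^2/s_i^2$ and $\|g\|_*^2=\sum s_i^2g_i^2$ for a positive scaling vector $s$. The symbol $\circ$ denotes the componentwise product. Suppose that the gradient $g$ of $f$ has Lipschitz constant $L$ in these norms. For a step length $\delta>0$ and a desired gain $\Delta>0$, put $\Gamma:=L\delta+2\Delta/\delta$.

**5.2 Corollary.** *Let $0<t\le1$, and suppose that $\|g(x)\|_*\ge\sqrt n\,\Gamma/(2t)$. Draw $R$ independent directions $p=\delta\,s\circ u/|u|$. The probability that none of the points $x\pm p$ reduces $f$ by more than $\Delta$ is at most $P^{(n)}(t)^R$. This value is attained by a convex quadratic, and it is below $M(t)^R$ for $n\ge n_0(t)$.*

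*Proof.* By [7, Proposition 2.1], failure of both $x+p$ and $x-p$ implies $|g(x)^Tp|\le\Delta+L\delta^2/2=\delta\Gamma/2$. With $q:=s\circ g(x)/\|g(x)\|_*$, this gives $\sqrt n\,|q^Tu|\le t|u|$. For $f(x+p)=g^Tp+\frac L2\|p\|^2$ with $\|g\|_*=\sqrt n\,\Gamma/(2t)$, the implications are equivalences, and we may choose $q$ to maximize $P_q(t)$. □

For failure probability $2^{-R}$, the gradient bound $\sqrt{cn}\,\Gamma$ therefore holds with $c=c_*/4=0.5495\ldots$ in all sufficiently large dimensions. No smaller constant has this property.

### 5.3 The cube versus the sphere

For any distribution of unit directions, the miss probability averaged over a uniformly random $q$ equals that of the sphere. The latter tends to $2\Phi(t)-1$, so no distribution has a smaller limiting worst case.

By Theorem 4.3, the cube is thus asymptotically optimal for $t_0\le t\le1$, and it is not optimal for $0<t<t_0$. The loss occurs only when one asks for a success probability above about $90.14\%$ per direction. It is at most a factor $\sqrt{\pi/3}<1.024$ in the miss probability, since
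$$G(\tau)\ge\sqrt{6/\pi}\;\tau(1-\tau^2/2)\ge\sqrt{3/\pi}\,B(\tau)\qquad(0<\tau\le1/\sqrt3).$$

## A Appendix: Numerical values

Each entry comes from evaluating an explicit function at an end point. Lower bounds are rounded down and upper bounds are rounded up.

| interval for $\tau$ | gap at the left end is at least | err at the right end is at most |
|---|---|---|
| $[2/3,\ 0.7]$ | 0.0053 | 0.0048 |
| $[0.7,\ 0.78]$ | 0.0081 | 0.0078 |
| $[0.78,\ 0.9]$ | 0.0162 | 0.0154 |
| $[0.9,\ 1]$ | 0.0321 | 0.0249 |
| $[1,\ 1.08]$ | 0.0484 | 0.0345 |

Table 2: Values for Proposition 2.1(ii)

| interval for $y$ | $d^2$ is at most, by (11) | right side of (12) is at most | $D$ at both ends is at least |
|---|---|---|---|
| $[0.04,\ 0.35]$ | 0.131 | 0.0300 | 0.0337 |
| $[0.35,\ 0.42]$ | 0.103 | 0.0261 | 0.0264 |
| $[0.42,\ 0.49]$ | 0.044 | 0.0170 | 0.0173 |
| $[0.49,\ 0.54]$ | 0.009 | 0.0139 | 0.0144 |

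Table 3: Values for Proposition 2.2
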